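# Approximation of log-concave densities by finite mixtures in high dimensions: the trade-off between components and parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location-scale mixtures of any bounded probability density function (PDF) on $\mathbb R^n$ can approximate every PDF in the $\mathcal L_1$ norm. We determine how many components this takes as $n$ grows, for the best possible kernel, and how the answer changes when the components have more parameters. For isotropic log-concave targets, any fixed error in $(0,2)$, and a polynomial number $d\ge n+1$ of parameters per component, we prove that, up to a factor $(\log n)^{O(n)}$: (a) every family of components needs $(n^3/\min\{d,n^2\})^{n/2}$ components in the worst case; and (b) this number suffices for normal components whose covariance is a multiple of the identity minus a matrix of low rank. Thus the best location-scale mixtures need $n^{(1+o(1))n}$ components. Full scale matrices reduce this to $n^{(1/2+o(1))n}$, and no polynomial number of further parameters lowers the exponent.

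## 1 Introduction

Let $\|\cdot\|_2$ be the Euclidean norm on $\mathbb R^n$. We call a set $\mathcal D$ of PDFs on $\mathbb R^n$ a *dictionary*, and write
$$\mathcal M_m(\mathcal D)=\Big\{\sum_{i=1}^m c_ig_i:\ g_i\in\mathcal D,\ c_i\ge0,\ \sum_{i=1}^m c_i=1\Big\}$$
for its $m$-component mixtures. The location-scale dictionary of a PDF $g$ is
$$\mathcal G^g=\big\{\sigma^{-n}g((\cdot-\mu)/\sigma):\ \mu\in\mathbb R^n,\ \sigma>0\big\}.$$
Our starting point is the following result.

**Theorem 1** (Nguyen, Chamroukhi, Nguyen and McLachlan, 2020, Theorem 2(b)). *Let $1\le p<\infty$, and let $f\in\mathcal L_p$ and $g\in\mathcal L_\infty$ be PDFs. There are $h_m\in\mathcal M_m(\mathcal G^g)$ with $\|f-h_m\|_{\mathcal L_p}\to0$.*

Theorem 1 does not distinguish between kernels, and one scale parameter per component is enough for it in every dimension. In practice, both the kernel and the scale structure are chosen with care. The usual structures range from spherical, through diagonal and factor-analytic, to unrestricted (Banfield and Raftery, 1993; McLachlan and Peel, 2000). We ask how many components such choices can save.

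Call $\mathcal D$ a *$d$-parameter dictionary* if there are a random element $\xi$ and a measurable $\mathbb R^n$-valued map $F$ such that:

- each member of $\mathcal D$ is the PDF of $F(\theta,\xi)$ for some $\theta\in\mathbb R^d$;
- for each value of $\xi$, the coordinates of $F(\cdot,\xi)$ are polynomials of degree at most $n$.

Nothing is assumed about the law of $\xi$. Taking $F=\mu+\sigma\xi$ shows that $\mathcal G^g$ has $n+1$ parameters for every PDF $g$, however irregular. Diagonal scales give $d=2n$, factor analysers with $q$ factors give $d=(q+2)n$, and all invertible affine images of a kernel give $d=n^2+n$.

Let $\mathcal F_n$ be the class of log-concave PDFs on $\mathbb R^n$ that are isotropic, that is, have mean zero and covariance $I$. For $0<\epsilon<2$, define
$$N(\mathcal D,\epsilon)=\sup_{f\in\mathcal F_n}\inf\big\{m:\ \|f-h\|_{\mathcal L_1}\le\epsilon\text{ for some }h\in\mathcal M_m(\mathcal D)\big\}.$$

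Earlier quantitative results do not determine the growth of this number with $n$. The bounds of Li and Barron (1999) contain a constant that depends on the target and the dictionary. Those of Kruijer, Rousseau and van der Vaart (2010), Shen, Tokdar and Ghosal (2013), and Nguyen, Nguyen, Westerhout and Guo (2025) are rates in a fixed dimension. Ma, Wu and Yang (2024) obtain matching bounds for approximating Gaussian location mixtures, and point out the lack of lower bounds for general location-scale mixtures. For log-concave targets, Diakonikolas, Kane and Stewart (2017) construct piecewise constant approximations from about $(Cn/\epsilon)^{(n+1)/2}$ half-spaces. These are not mixtures from a dictionary with few parameters.

We find the smallest possible value of $N(\mathcal D,\epsilon)^{1/n}$ over all $d$-parameter dictionaries, up to a power of $\log n$. Two known devices are used. The lower bound uses de Haan's (1984) representation of max-stable processes. The upper bound decomposes a density into posteriors under Gaussian observations. This is Eldan's (2013, 2020) stochastic localization, in the form described by El Alaoui and Montanari (2022).

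Section 2 states the result, Section 3 develops the tools, and Section 4 contains the proof. Appendix A collects the known results that we use.

## 2 Main result

Let $\mathcal N_q$ be the dictionary of normal PDFs with arbitrary mean and with covariance $\sigma^2I-S\succ0$, where $\sigma>0$, $S\succeq0$ and $\operatorname{rank}S\le q$.

**Theorem 2.** *Let $\epsilon\in(0,2)$ and $\beta\ge2$. There are $c,C,n_0>0$, depending only on $\epsilon$ and $\beta$, such that the following hold for $n\ge n_0$ and $n+1\le d\le n^\beta$. Write $\bar d=\min\{d,n^2\}$.*

*(a) Every $d$-parameter dictionary $\mathcal D$ satisfies*
$$N(\mathcal D,\epsilon)\ge\Big(\frac{c\,n^3}{\bar d\,\log^5n}\Big)^{n/2}.$$

*(b) If $q=\min\{n,\lfloor(d-n-1)/(2n)\rfloor\}$, then $\mathcal N_q$ is a $d$-parameter dictionary, and*
$$N(\mathcal N_q,\epsilon)\le\Big(\frac{C\,n^3\log^5n}{\bar d}\Big)^{n/2}.$$

**Corollary 1.** *Fix $\epsilon\in(0,2)$ and $b\ge1$, and let $n+1\le d=n^{b+o(1)}$. As $n\to\infty$, the infimum of $N(\mathcal D,\epsilon)$ over $d$-parameter dictionaries is*
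$$n^{(a(b)+o(1))n},\qquad a(b)=\max\Big\{\frac{3-b}2,\ \frac12\Big\}.$$
*Moreover, $\inf_gN(\mathcal G^g,\epsilon)=n^{(1+o(1))n}$, where the infimum is over all PDFs $g$, and the standard normal kernel attains this exponent.*

The number of components is therefore superexponential in the dimension for every kernel, even if the error is only required to be below $1.99$. In the range $n\le d\le n^2$, each additional factor $n^t$ in the number of parameters saves a factor $n^{(t/2+o(1))n}$ in the number of components. The components in (b) have a few exceptionally *small* covariance eigenvalues, as in the minor component model of Williams and Agakov (2002). We do not determine the exact power of $\log n$, or the dependence on $\epsilon$.

## 3 Technical preliminaries

From now on, $\epsilon$ and $\beta$ are fixed, $n$ is large, and $L=\log n$. The positive constants $c,C$ may change between occurrences. They depend only on $\epsilon$ and $\beta$, as do the rates of all $o(1)$ terms. We write $Z$ for a standard normal vector that is independent of the other variables, and $\mathbb B_t$ for the closed ball of radius $t$ about the origin. We identify a measure with its density.

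A ball of radius $t$ in $\mathbb R^j$ has volume at most $(2\pi et^2/j)^{j/2}$. In particular, for $j\le n$, a ball of radius $t\sqrt n$ in $\mathbb R^j$ has volume at most $C^nt^j$.

### 3.1 Tools for the lower bound

We shall multiply a product density by a random weight that preserves log-concavity. We then show that no component of moderate height can concentrate where this weight is large. The first lemma reduces the problem to finitely many components.

**Lemma 1.** *For every $d$-parameter dictionary $\mathcal D$, there is a set $\mathcal D_0$ of at most $\exp(CdL^2)$ PDFs with the following property. For each $g\in\mathcal D$ there is $g_0\in\mathcal D_0$ such that*
$$\int\varphi\,g\mathbf 1_{\{g\le D\}}\le\int\varphi\min\{g_0,D\}+\frac1n$$
*for every $D>0$ and every $2n^2$-Lipschitz function $\varphi:\mathbb R^n\to[0,1]$ that vanishes outside $\mathbb B_n$.*

*Proof.* Let $X_\theta$ be $F(\theta,\xi)$ with each coordinate clipped to $[-n,n]$. Regard $(X_\theta)_i$ as a function of $(i,\xi)$, where $i$ is uniform on $\{1,\dots,n\}$. By Lemma 6, these functions form a class of pseudo-dimension at most $CdL$. By the same lemma, there is a set of at most $\exp(CdL^2)$ parameters which contains, for each $\theta$, some $\theta_0$ with $\mathrm E\|X_\theta-X_{\theta_0}\|_2\le n^{-8}$.

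Let $\bar g_\theta$ be the PDF of $X_\theta+n^{-4}Z$, and let $\mathcal D_0$ consist of the $\bar g_{\theta_0}$. If $\phi$ is the PDF of $n^{-4}Z$, then $\|\phi(\cdot-x)-\phi\|_{\mathcal L_1}\le n^4\|x\|_2$. Hence $\|\bar g_\theta-\bar g_{\theta_0}\|_{\mathcal L_1}\le n^{-4}$.

Let $g$ have parameter $\theta$, and put $g'=g\mathbf 1_{\{g\le D\}}\mathbf 1_{\mathbb B_n}$. Then $g'\star\phi\le\min\{\bar g_\theta,D\}$, and
$$\int\varphi g'\le\int\varphi\,(g'\star\phi)+2n^2\cdot n^{-4}\sqrt n.$$
Combining these estimates proves the lemma. ∎

Put $\eta=(2-\epsilon)/8$. For a standard exponential variable $E$, let
$$\kappa_j=\mathrm E\min\{E/T,1\}^{j\alpha},\qquad j=1,2.$$
Both numbers tend to $e^{-T}$ as $\alpha\to\infty$. We can therefore fix $T$ and then $\alpha\ge1$, depending only on $\epsilon$, so that
$$\kappa_1\le\eta,\qquad\kappa_2/\kappa_1\ge1-\eta.\tag{1}$$

Next we define a width $w\in[L^4/n,1]$ and a symmetric random variable $\zeta$ with finitely many values, all in $[-n,n]$. Write $\psi(t)=\log\mathrm Ee^{t\zeta}$.

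- **Case I: $d\le n^2/L^4$.** Let $w=dL^4/n^2$. Let $\zeta$ take the values $0,1/w,-1/w$ with probabilities proportional to $1,e^{-1/w},e^{-1/w}$. Up to an additive constant, $\psi(t)=\log(1+e^{(t-1)/w}+e^{-(t+1)/w})$.
- **Case II: $d>n^2/L^4$.** Let $w=1$, and let $n\zeta$ be a sum of $n^2$ independent symmetric signs. Then $\psi(t)=n^2\log\cosh(t/n)$.

Let $f_*$ be the even PDF on $\mathbb R$ proportional to $e^{-\alpha\psi}$. In both cases, $f_*(t)\le Ce^{-c|t|}$, and $f_*\ge c$ on $[-1-w,1+w]$. Its variance $s_*^2$ thus lies in $[c,C]$. Define
$$J(s,t)=\frac{\psi(s)+\psi(t)}2-\psi\Big(\frac{s+t}2\Big)\ge0.$$
In both cases $\psi''\ge c/w^2$ on $[1-3w,1+3w]$, and $J(s,t)$ increases as $t$ moves away from $s$. Therefore
$$J(s,t)\ge c\min\{1,(s-t)^2/w^2\}\quad\text{whenever }|s-1|\le2w.\tag{2}$$

For $U\in SO(n)$ and a finite measure $\nu$, set
$$f_0(x)=\prod_{i=1}^nf_*((Ux)_i),\qquad\varrho(x,x')=\exp\Big(-\sum_{i=1}^nJ((Ux)_i,(Ux')_i)\Big),\qquad\mathcal E(\nu)=\iint\varrho\,\mathrm d\nu\,\mathrm d\nu.$$
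A pair of independent draws from $f_*$ falls in $[1,1+w]\times[-1,0]$ with probability at least $cw$. By (2) and independence,
$$\mathcal E(f_0)\le(1-cw)^n\le e^{-cL^4}.\tag{3}$$

Finally, let $r=4\lfloor c_0nw\rfloor$, and for $j=1,2$ let
$$\mathbb G_j=\big\{x\in\mathbb B_{jC_0\sqrt n}:\ |(Ux)_i-1|\le jw\text{ for at least }r\text{ indices }i\big\}.$$
We choose $c_0\le1/4$ small and $C_0$ large. Chebyshev's inequality then gives $f_0(\mathbb G_1)=1-o(1)$.

**Lemma 2.** *There is a constant $c_1>0$ such that the following holds for*
$$D=\Big(\frac{c_1n}{wL}\Big)^{n/2}.$$
*For every set $\mathcal D_0$ of at most $\exp(CdL^2)$ PDFs, there is $U\in SO(n)$ such that each measure $\nu_g=\min\{g,D\}\mathbf 1_{\mathbb G_2}$, $g\in\mathcal D_0$, satisfies $\mathcal E(\nu_g)\le2n^{-2\beta}$.*

*Proof.* In Case II, take $U=I$. Since $\psi''\ge c$ on $[-n,n]$, we have $\varrho(x,x')\le\exp(-c\|x-x'\|_2^2)$ for $x,x'\in\mathbb G_2$. For small $c_1$, it follows that
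$$\mathcal E(\nu_g)\le n^{-2\beta}+D\operatorname{vol}(\mathbb B_{C\sqrt L})\le n^{-2\beta}+(Cc_1)^{n/2}\le2n^{-2\beta}.$$

In Case I, let $U$ be Haar distributed. Say that $(x,x')$ *collides* if $x\in\mathbb G_2$ and $\varrho(x,x')>n^{-2\beta}$. Fix $g\in\mathcal D_0$. The measure $\nu=\min\{g,D\}\mathbf 1_{\mathbb B_{2C_0\sqrt n}}$ has mass at most one and does not depend on $U$. Let $\chi(U)$ be the $\nu\otimes\nu$ measure of the colliding pairs. Then
$$\mathcal E(\nu_g)\le n^{-2\beta}+\chi(U).$$
We bound the moment of $\chi$ of order $k=\lfloor n/L\rfloor$.

*Step 1: a regularity event.* Fix points $x_1,x_1',\dots,x_k,x_k'$, with span $\mathbb F$. Let $\mathbb F_l$ be the span of the first $l-1$ pairs and $x_l$. Write $P_{\mathbb F}$ for the orthogonal projection onto $\mathbb F$, and $P_S$ for the projection onto a set $S$ of coordinates. Call $U$ *regular on $\mathbb F$* if
$$\|P_SUP_{\mathbb F}\|_{\mathrm{HS}}^2\le r/8\quad\text{for all }S\text{ with }|S|=r/2.$$
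The function $U\mapsto\|P_SUP_{\mathbb F}\|_{\mathrm{HS}}$ is 1-Lipschitz, and its mean square is at most $rk/n\le r/L$. By Lemma 7 and a union bound over at most $n^r$ sets, regularity fails with probability at most $e^{-cnr}$. Regularity on $\mathbb F$ implies regularity on each $\mathbb F_l$.

*Step 2: one collision.* Put $\delta=C_1\sqrt{wL/n}$, with $C_1$ to be chosen, and note that $1/n\le\delta\le1$. Put $\ell_l=\operatorname{dist}(x_l',\mathbb F_l)$.

Condition on the restriction of $U$ to $\mathbb F_l$. This determines $Ux_l$, the earlier collisions, and regularity on $\mathbb F_l$. Suppose that this regularity holds, that $x_l\in\mathbb G_2$, and that $\ell_l\ge\delta\sqrt n$. Conditionally,
$$U(x_l'-x_l)=y+\ell_l\vartheta,$$
where $y$ is fixed and $\vartheta$ is uniform on the unit sphere of $(U\mathbb F_l)^\perp$.

Let $S_0$ consist of the first $r$ indices with $|(Ux_l)_i-1|\le2w$. By (2), a collision implies
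$$\sum_{i\in S_0}\min\{1,(y+\ell_l\vartheta)_i^2/w^2\}\le CL.$$
At most $CL\le r/2$ of these terms equal one. Hence some $S\subset S_0$ with $|S|=r/2$ satisfies
$$\|P_S(y+\ell_l\vartheta)\|_2\le Cw\sqrt L.\tag{4}$$

By regularity, the restriction of $P_S$ to $(U\mathbb F_l)^\perp$ has at least $r/4$ singular values that are at least $1/\sqrt2$. For a given $S$, (4) thus confines the projection of $\vartheta$ onto a fixed subspace of dimension $r/4$ to a ball of radius $Cw\sqrt L/\ell_l$. That projection has density at most $n^{r/8}$, by Lemma 7. Summing over $S$, the conditional probability of a collision is at most
$$2^r\Big(\frac{Cw\sqrt L}{\delta\sqrt r}\Big)^{r/4}\le2^r(C/C_1)^{r/4}\le e^{-r},$$
provided that $C_1$ is large. Successive conditioning now gives
$$\Pr(\text{all }k\text{ pairs collide})\le e^{-cnr}+\prod_{l=1}^k\big(e^{-r}+\mathbf 1_{\{\ell_l<\delta\sqrt n\}}\big).\tag{5}$$

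*Step 3: integration over the points.* We have $\dim\mathbb F_l\le2k$ and $\delta^{-2k}\le e^{2n}$. For small $c_1$, therefore,
$$\nu\{x':\operatorname{dist}(x',\mathbb F_l)<\delta\sqrt n\}\le DC^n\delta^{n-2k}\le D(C\delta)^n\le e^{-n}\le e^{-r}.$$
Integrate (5) against $\nu^{\otimes2k}$, beginning with the last point. This gives $\mathrm E\chi^k\le e^{-cnr}+(2e^{-r})^k$. By Markov's inequality,
$$\Pr(\chi>e^{-r/2})\le2e^{-rk/4}\le2\exp(-cdL^3).$$
A union bound over $\mathcal D_0$ completes the proof, since $e^{-r/2}\le n^{-2\beta}$. ∎

**Lemma 3.** *For each $U$ there is a random $n^2$-Lipschitz function $W:\mathbb R^n\to(0,1]$ such that $Wf_0$ is log-concave and the following hold.*

*(a) For $j=1,2$, every $x$, and every finite signed measure $\nu$,*
$$\mathrm EW(x)^j=\kappa_j,\qquad\operatorname{Var}\int W^j\,\mathrm d\nu\le T\mathcal E(|\nu|).$$

*(b) For every nonnegative measure $\nu$ of mass at most one,*
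$$\Pr\Big(\int W\,\mathrm d\nu>2\eta\Big)\le\exp\Big(-\frac{\eta^2}{2T\mathcal E(\nu)}\Big).$$

*Proof.* Let $p$ be the law of $U^\top(\zeta_1,\dots,\zeta_n)^\top$, where the $\zeta_i$ are independent copies of $\zeta$, and let $\mathbb A$ be its finite support. Put
$$\Psi(x)=\sum_i\psi((Ux)_i),\qquad p_x(a)=p(a)e^{a^\top x-\Psi(x)}.$$
Each $p_x$ is a probability distribution on $\mathbb A$, and
$$\sum_a\min\{p_x(a),p_{x'}(a)\}\le\sum_a\sqrt{p_x(a)p_{x'}(a)}=\varrho(x,x').\tag{6}$$

Take a Poisson process of unit rate on $\mathbb A\times(0,\infty)$, and let $\tau_a$ be its first point above $a$. Define
$$E(x)=\min_a\frac{\tau_a}{p_x(a)},\qquad W(x)=\min\{E(x)/T,1\}^\alpha.$$
Each $E(x)$ is standard exponential, which gives the expectations. Since $\|\nabla\log p_x(a)\|_2\le2n^{3/2}$, the Lipschitz constant of $W$ is at most $2\alpha n^{3/2}\le n^2$. Moreover,
$$W(x)f_0(x)\ \propto\ \min\Big\{e^{-\Psi(x)},\ \min_a\frac{\tau_ae^{-a^\top x}}{Tp(a)}\Big\}^\alpha,$$
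which is log-concave.

Adding a point $(a,t)$ to the process cannot increase $W(x)$, and it changes $W(x)$ only if $t<Tp_x(a)$. It therefore changes $\int W^j\,\mathrm d\nu$ by at most $v(a,t)=|\nu|\{x:t<Tp_x(a)\}$. By (6),
$$\sum_a\int_0^\infty v(a,t)^2\,\mathrm dt\le T\mathcal E(|\nu|).$$
Lemma 8, applied on $\mathbb A\times(0,T)$, and (1) give the remaining claims. ∎

### 3.2 Tools for the upper bound

Fix $f\in\mathcal F_n$, and let $\mathrm H$ denote entropy. For $X\sim f$, put
$$\Delta(s)=\mathrm H(X+sZ)-\mathrm H(X).$$
The next proof combines Lemma 11 with a convexity argument of Cover and Zhang (1994).

**Lemma 4.** *For all $s>0$, we have $\Delta(s)\le CLns+1/n$.*

*Proof.* Write $f=e^{-V}$, with $V$ convex and lower semicontinuous, and let $V_0=V(x_0)$ be the minimum of $V$. Then
$$\mathrm Ee^{(V(X)-V_0)/2}=\int e^{-(V(x)+V_0)/2}\,\mathrm dx\le\int e^{-V((x+x_0)/2)}\,\mathrm dx=2^n.$$
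Jensen's inequality gives $V(0)\le\mathrm EV(X)\le V_0+2n$.

Let $\|\cdot\|_{\mathbb K}$ be the gauge of $\mathbb K=\{V\le V_0+5n\}$. By convexity,
$$\|x\|_{\mathbb K}\le\max\{1,(V(x)-V_0)/(3n)\},$$
so $\mathrm E\|X\|_{\mathbb K}\le2$. For $y$ in the polar of $\mathbb K$, Lemma 9(c) gives $c\|y\|_2\le\mathrm E(y^\top X)_+\le2$. The gauge is thus $C$-Lipschitz, and Lemma 11 yields $\mathrm E\|Z\|_{\mathbb K}\le C_2L$.

Let $K$ be the least positive integer with $\|Z\|_{\mathbb K}\le2C_2LK$. Gaussian concentration gives $\Pr(K>j)\le e^{-cj^2L^2}$ for $j\ge1$. Hence $\mathrm EK\le2$, and the discrete entropy of $K$ is at most $1/n$.

Put $t=2C_2LKs$ and $X'=(X+sZ)/(1+t)$. Since $sZ/t\in\mathbb K$, convexity gives $V(X')\le V(X)+5nt$. Gibbs' inequality gives $\mathrm H(X'\mid K)\le\mathrm EV(X')$, while $\mathrm H(X)=\mathrm EV(X)$. Consequently,
$$\mathrm H(X+sZ)\le\mathrm H(K)+n\,\mathrm E\log(1+t)+\mathrm H(X'\mid K)\le\frac1n+6n\,\mathrm Et+\mathrm H(X).\qquad∎$$

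A *state* is a pair $(\pi,B)$, where $B\succ0$ and $\pi$ is a PDF proportional to $f(x)\exp(y^\top x-x^\top Bx/2)$ for some $y$. Let $A$ be the covariance of $\pi$. By Lemma 9(b),
$$M=A^{-1}-B\succeq0.$$
Let $G$ be the normal PDF with the same mean as $\pi$ and with covariance $B^{-1}$. For a fixed $\lambda>0$, define the nonnegative quantities
$$\Phi=\operatorname{tr}(I-BA),\qquad Q=\operatorname{tr}\big(I-\lambda(\lambda I+M)^{-1}\big),$$
$$\Theta=\mathrm H(G)-\mathrm H(\pi)=\mathrm{KL}(\pi\|G)+\Phi/2.$$
By Pinsker's inequality, $\|\pi-G\|_{\mathcal L_1}\le\sqrt{2\Theta}$. The quantity $Q$ will bound the number of directions in which $G$ has to be narrowed.

An *observation with precision $R^\top R$* reveals $Y=RX+Z$, where $X\sim\pi$ and $R\in\mathbb R^{n\times n}$. It produces the state $(\pi',B+R^\top R)$, where $\pi'$ is the conditional PDF of $X$ given $Y$. We mark the quantities of the new state by primes. Since $R^\top Y$ is sufficient, the law of the new state depends on $R$ only through the precision. For the same reason, two observations with fixed precisions are equivalent to one with their sum.

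Starting from $f$, an observation with precision $s^{-2}I$ produces a state with $B=s^{-2}I$ and
$$\mathrm E\Theta=\mathrm H(sZ)-\mathrm H(X\mid X+sZ)=\Delta(s).\tag{7}$$

**Lemma 5.** *For an observation from any state, the following hold.*

*(a)* $\displaystyle\mathrm E\Theta'\le\Theta-\frac12\log\frac{\det(I+RB^{-1}R^\top)}{\det(I+RAR^\top)}\le\Theta.$

*(b) If $R^\top R=(\gamma-1)B$ with $\gamma>1$, then $\Theta\le\frac12\Phi\log\gamma+\mathrm E\Theta'$.*

*(c) If $B\succeq\lambda I$, then $\mathrm EQ'\le Q$.*

*Proof.* Writing $\mathrm I$ for mutual information, the definitions give
$$\mathrm E\Theta'=\Theta-\tfrac12\log\det(I+RB^{-1}R^\top)+\mathrm I(X;Y).\tag{8}$$
The normal law maximizes entropy for a given covariance, so $\mathrm I(X;Y)\le\frac12\log\det(I+RAR^\top)$. Together with $A\preceq B^{-1}$, this proves (a).

For (b), change coordinates so that $B=I$. Let $A_u$ be the covariance after an observation with precision $(u-1)I$, and put $e(u)=\mathrm E\operatorname{tr}A_u$. By Lemma 10 and the bound $A_u\preceq I/u$,
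$$e'(u)=-\mathrm E\operatorname{tr}A_u^2\ge-e(u)/u.$$
Thus $e(u)\ge(n-\Phi)/u$, and
$$\mathrm I(X;Y)=\frac12\int_1^\gamma e(u)\,\mathrm du\ge\frac{n-\Phi}2\log\gamma.$$
Substituting in (8) proves (b).

For (c), the negative log-density of $Y$ has Hessian $I-RA'R^\top\succ0$, and the map $y\mapsto\mathrm E[X\mid Y=y]$ has Jacobian $A'R^\top$. Apply Lemma 9(a) to the law of $Y$. With the law of total covariance and the Woodbury identity, this gives
$$A\preceq\mathrm E\big[A'+A'R^\top(I-RA'R^\top)^{-1}RA'\big]=\mathrm E\big[(B+M')^{-1}\big].\tag{9}$$
Put $B_*=(B-\lambda I)^{1/2}$. On the convex set $\{0\prec S\preceq B^{-1}\}$, consider
$$\Gamma(S)=(S^{-1}-B_*^2)^{-1}=S+SB_*(I-B_*SB_*)^{-1}B_*S.$$
The first expression shows that $\Gamma$ is increasing in the semidefinite order. The second shows that it is convex, because $(S_1,S_2)\mapsto S_1^\top S_2^{-1}S_1$ is jointly convex for $S_2\succ0$. Applying $\Gamma$ to (9) gives
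$$(\lambda I+M)^{-1}\preceq\mathrm E\big[(\lambda I+M')^{-1}\big].$$
Taking traces proves (c). ∎

## 4 Proof of main result

### 4.1 Proof of Theorem 2 (a)

The number $s_*$ does not depend on $\mathcal D$, and a dilate of a $d$-parameter dictionary again has $d$ parameters. It therefore suffices to construct a target with mean zero and covariance $s_*^2I$.

Take $\mathcal D_0$ from Lemma 1, then $D$ and $U$ from Lemma 2, and then $W$ from Lemma 3. By Lemma 3(b), the inequalities
$$\int W\,\mathrm d\nu_{g_0}\le2\eta\qquad(g_0\in\mathcal D_0)\tag{10}$$
all hold, except on an event of probability at most $\exp(CdL^2-cn^{2\beta})=o(1)$.

Let $v$ be a monomial of degree at most two. Lemma 3(a), the Cauchy–Schwarz inequality and (3) give, for $j=1,2$,
$$\operatorname{Var}\int vW^jf_0\le T\,\mathcal E(f_0)^{1/2}\int v^2f_0\le e^{-cL^4}.$$
We can thus fix a realization of $W$ for which (10) holds and each of these $O(n^2)$ integrals is within $n^{-10}$ of $\kappa_j\int vf_0$.

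The PDF $f_1=Wf_0/\int Wf_0$ is log-concave and at most $Cf_0$. Its mean $\mu_1$ and covariance $\Sigma_1$ satisfy
$$\|\mu_1\|_2+\|\Sigma_1-s_*^2I\|_{\mathrm{op}}\le Cn^{-9}.$$
Let $X_1\sim f_1$, and let $f$ be the PDF of $X=s_*\Sigma_1^{-1/2}(X_1-\mu_1)$. Then $f$ is log-concave, with mean zero and covariance $s_*^2I$. Also $f\le C_3^n$ for a constant $C_3$, and $\mathrm E\|X-X_1\|_2\le Cn^{-8}$.

Consider the test function
$$\varphi(x)=W(x)\big(1-n^2\operatorname{dist}(x,\mathbb G_1)\big)_+.$$
It is $2n^2$-Lipschitz and vanishes outside $\mathbb G_2\subset\mathbb B_n$. Since $f_1(\mathbb G_1)=1-o(1)$, (1) gives
$$\int\varphi f\ge\int Wf_1-o(1)=\frac{\kappa_2}{\kappa_1}-o(1)\ge1-\eta-o(1).$$
On the other hand, Lemma 1 and (10) give
$$\int\varphi\,g\mathbf 1_{\{g\le D\}}\le2\eta+\frac1n\qquad(g\in\mathcal D).$$

Now let $h=\sum_ic_ig_i\in\mathcal M_m(\mathcal D)$, with $m\le D/(2C_3)^n$. The set $\mathbb X=\bigcup_i\{g_i>D\}$ has volume at most $m/D$, so $f(\mathbb X)\le2^{-n}$. Therefore
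$$\int\min\{f,h\}\le\int(1-\varphi)f+f(\mathbb X)+\sum_ic_i\int\varphi\,g_i\mathbf 1_{\{g_i\le D\}}\le3\eta+o(1)<4\eta.$$
It follows that $\|f-h\|_{\mathcal L_1}=2-2\int\min\{f,h\}>2-8\eta=\epsilon$. Hence
$$N(\mathcal D,\epsilon)\ge\Big(\frac{cn}{wL}\Big)^{n/2}.$$
In both cases $w\le\bar dL^4/n^2$, which proves (a). ∎

### 4.2 Proof of Theorem 2 (b)

The symmetric square root of $\sigma^2I-S$ differs from $\sigma I$ by a matrix of rank at most $q$. Each member of $\mathcal N_q$ is thus the PDF of $\mu+(\sigma I+V_1V_2^\top)Z$, with $V_1,V_2\in\mathbb R^{n\times q}$. This uses $n+1+2nq\le d$ parameters.

Fix $f\in\mathcal F_n$. We first construct a random $G\in\mathcal N_q$ and a number $\sigma$ such that
$$\|f-\mathrm EG\|_{\mathcal L_1}\le\frac\epsilon5,\qquad\sup G\le\Big(\frac C\sigma\Big)^n,\qquad\sigma^2\ge\frac{c\,\bar d}{n^3L^5}.\tag{11}$$
We use the identity $f=\mathrm E\pi$, valid after any finite sequence of adaptively chosen observations. Put $\gamma=n^4+1$ and $t_*=\lceil4L\log\gamma\rceil\le CL^2$.

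If $q<t_*$, then $\bar d\le CnL^2$. Make one observation with precision $\sigma^{-2}I$, where $\sigma=c/(Ln)$. For small $c$, Lemma 4 and (7) give $\mathrm E\Theta\le\epsilon^2/50$, and (11) follows from Pinsker's inequality. In Steps 1–3 we assume that $q\ge t_*$, and put $k=\lfloor q/t_*\rfloor$.

*Step 1: the observations.* Set
$$\lambda^{-1/2}=\frac{c_2k}{Ln},\qquad\sigma^2=\frac{c_3}{\lambda kL}.$$
By Lemma 4, we may choose the constants $c_2,c_3$ so small that
$$1\le\lambda\le\sigma^{-2},\qquad\Delta(\lambda^{-1/2})\le\frac{\epsilon k}{100},\qquad\sigma^2\lambda k\log\gamma\le\frac{\epsilon^2}{200}.\tag{12}$$
Since $k\ge c\bar d/(nL^2)$, this $\sigma$ satisfies the last inequality in (11).

Observe first with precision $\lambda I$. In the resulting state, $Q=\Phi\le2\Theta$. Then observe with precision $(\sigma^{-2}-\lambda)I$, and give the new state the index $0$. Thus $B_0=\sigma^{-2}I$. By (7), (12) and Lemma 5,
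$$\mathrm E\Theta_0\le n,\qquad\mathrm EQ_0\le\epsilon k/50.$$

For $t=0,\dots,t_*-1$, proceed as follows. If $Q_t>k/2$, leave the state unchanged. Otherwise, $M_t$ has at most $k$ eigenvalues that are at least $\lambda$, and its other eigenvalues sum to at most $\lambda k$. Its spectral decomposition then gives
$$M_t=M_t^{(1)}+M_t^{(2)},\qquad M_t^{(1)},M_t^{(2)}\succeq0,\qquad\operatorname{rank}M_t^{(1)}\le k,\qquad\operatorname{tr}M_t^{(2)}\le\lambda k.$$
Let $P_t$ be the orthogonal projection onto the range of $B_t^{-1/2}M_t^{(1)}B_t^{-1/2}$, and observe with $R=P_tB_t^{1/2}$.

Each round adds to $B_t$ a positive semidefinite matrix of rank at most $k$, and multiplies its determinant by at most $2^k$. Hence $G=G_{t_*}$ belongs to $\mathcal N_q$, and $\sup G\le2^{q/2}\sigma^{-n}$.

Let $\Omega_t$ be the event that $Q_0,\dots,Q_t\le k/2$. By Lemma 5(c), $(Q_t)$ is a nonnegative supermartingale. Its maximal inequality gives
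$$\Pr(\Omega_{t_*}^{\,c})\le\epsilon/25.\tag{13}$$

*Step 2: the gain in one round.* On $\Omega_t$, let $b_i$ be the nonzero eigenvalues of $B_t^{-1/2}M_t^{(1)}B_t^{-1/2}$. Since $A_t\preceq(B_t+M_t^{(1)})^{-1}$, Lemma 5(a) shows that the conditional expected decrease of $\Theta$ is at least
$$\frac12\sum_i\log\frac2{1+(1+b_i)^{-1}}\ge\frac14\sum_i\frac{b_i}{1+b_i}.$$
For $S_1,S_2\succeq0$, we have $\operatorname{tr}(I+S_1)^{-1}-\operatorname{tr}(I+S_1+S_2)^{-1}\le\operatorname{tr}S_2$. As $B_t\succeq\sigma^{-2}I$, this gives
$$\Phi_t\le\sum_i\frac{b_i}{1+b_i}+\sigma^2\lambda k.$$
Write $\mathrm E_t$ for expectation given the history up to state $t$. On $\Omega_t$, we have shown that
$$\mathrm E_t\Theta_{t+1}\le\Theta_t-\frac{\Phi_t}4+\frac{\sigma^2\lambda k}4.\tag{14}$$

*Step 3: geometric decay.* Consider an auxiliary observation from state $t$ with precision $(\gamma-1)B_t\succeq n^4I$. Let $\omega_t\ge0$ be the conditional expectation of $\Theta$ after this observation. Lemma 5(b) gives
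$$\Theta_t\le\tfrac12\Phi_t\log\gamma+\omega_t.\tag{15}$$

To bound $\mathrm E\omega_t$, split the auxiliary observation into one with precision $n^4I$ and one with the remaining precision. The first precision does not depend on the history. We may therefore reveal that observation before all the others, without changing their choices or the final state. Directly after it, $\mathrm E\Theta=\Delta(n^{-2})$, by (7). By Lemma 5(a), no later observation increases $\mathrm E\Theta$. Thus
$$\mathrm E\omega_t\le\Delta(n^{-2})\le CL/n.$$

Put $u_t=\mathrm E[\Theta_t\mathbf 1_{\Omega_t}]$. By (14) and (15),
$$u_{t+1}\le\Big(1-\frac1{2\log\gamma}\Big)u_t+\frac{CL/n}{2\log\gamma}+\frac{\sigma^2\lambda k}4.$$
Iterating from $u_0\le n$ and using (12), we obtain
$$u_{t_*}\le\frac1n+\frac{CL}n+\frac{\sigma^2\lambda k\log\gamma}2\le\frac{\epsilon^2}{200}.$$
Pinsker's inequality and (13) now give
$$\|f-\mathrm EG\|_{\mathcal L_1}\le\sqrt{2u_{t_*}}+2\Pr(\Omega_{t_*}^{\,c})\le\epsilon/5.$$
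This establishes (11).

*Step 4: a finite mixture.* Let $\bar h=\mathrm EG$ and $\mathbb B=\mathbb B_{\sqrt{20n/\epsilon}}$. Isotropy gives $f(\mathbb B^c)\le\epsilon/20$, so (11) gives $\bar h(\mathbb B^c)\le3\epsilon/20$.

Let $h_m$ be the average of $m$ independent copies of $G$. Apply the Cauchy–Schwarz inequality on $\mathbb B$, and use $\int G^2\le\sup G$ and $\operatorname{vol}(\mathbb B)\le C^n$. This yields
$$\mathrm E\|h_m-\bar h\|_{\mathcal L_1}\le2\bar h(\mathbb B^c)+\Big(\frac{\operatorname{vol}(\mathbb B)}m\,\mathrm E\!\int G^2\Big)^{1/2}\le\frac{3\epsilon}{10}+\Big(\frac{(C/\sigma)^n}m\Big)^{1/2}.$$
The last term is at most $\epsilon/2$ for some $m\le(C/\sigma)^n$, with a larger $C$. For this $m$, some realization of $h_m\in\mathcal M_m(\mathcal N_q)$ satisfies $\|f-h_m\|_{\mathcal L_1}\le\epsilon$. The bound on $\sigma$ in (11) completes the proof. ∎

## A Technical results

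The constants in Lemmas 6–10 are absolute.

**Lemma 6.** *For $s\ge d$ polynomials $P_i$ of degree at most $n$ on $\mathbb R^d$, the vector $(\mathbf 1_{\{P_i>0\}})_{i\le s}$ takes at most $(Cns/d)^d$ values. Consequently, a class of functions that are polynomials of degree at most $n\ge2$ in a parameter $\theta\in\mathbb R^d$ has pseudo-dimension at most $Cd\log n$, and so does the class of their clipped versions. For $0<t<1$, a class of $[0,1]$-valued measurable functions of pseudo-dimension at most $s$, where $s\ge1$, contains a $t$-net of size at most $(C/t)^{2s}$ in the $\mathcal L_1$ norm of any probability measure.*

**Lemma 7.** *If $U$ is Haar distributed on $SO(n)$, $n\ge3$, and $v$ is 1-Lipschitz for the Hilbert–Schmidt norm, then $\Pr(v(U)\ge\mathrm Ev(U)+t)\le e^{-cnt^2}$ for $t>0$. The projection of the uniform law on the unit sphere of $\mathbb R^n$ onto a subspace of dimension $j\le n-2$ has density at most $n^{j/2}$.*

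**Lemma 8.** *Let $Y$ be a bounded functional of a Poisson process with finite intensity measure $\iota$. Suppose that adding a point $z$ always changes $Y$ by at most $v(z)$ in absolute value, and put $v_*=\int v^2\,\mathrm d\iota$. Then $\operatorname{Var}Y\le v_*$. If adding a point never increases $Y$, then $\Pr(Y>\mathrm EY+t)\le e^{-t^2/(2v_*)}$ for $t>0$.*

**Lemma 9.** *Let $X$ have a log-concave PDF $e^{-V}$ on $\mathbb R^n$, $n\ge2$, and let $v$ be a smooth function with $\mathrm Ev(X)^2<\infty$.*

*(a) If $V$ is smooth and $\nabla^2V\succ0$, then $\operatorname{Var}v(X)\le\mathrm E[\nabla v^\top(\nabla^2V)^{-1}\nabla v]$.*

*(b) If $V(x)-x^\top Bx/2$ is convex, with $B\succ0$, then $\operatorname{Cov}X\preceq B^{-1}$.*

*(c) If $X$ is isotropic, then $\mathrm E(y^\top X)_+\ge c\|y\|_2$ for every $y$.*

*(d) $\operatorname{Var}v(X)\le C\log n\,\|\operatorname{Cov}X\|_{\mathrm{op}}\,\mathrm E\|\nabla v(X)\|_2^2$.*

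**Lemma 10.** *Let $X$ have moments of all orders, and put $Y_s=\sqrt sX+Z$ and $A_s=\operatorname{Cov}(X\mid Y_s)$. Then*
$$\frac{\mathrm d}{\mathrm ds}\mathrm I(X;Y_s)=\frac12\mathrm E\operatorname{tr}A_s,\qquad\frac{\mathrm d}{\mathrm ds}\mathrm E\operatorname{tr}A_s=-\mathrm E\operatorname{tr}A_s^2.$$

**Lemma 11.** *Let $X$ be isotropic and log-concave, and let $v\ge0$ be convex, positively homogeneous and $\ell$-Lipschitz. Then $\mathrm Ev(Z)\le C\log n\,(\mathrm Ev(X)+\ell)$, with $C$ absolute.*

*Proof.* Observe the process $tX+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. The conditional mean $a_t$ and covariance $A_t$ of $X$ satisfy the stochastic localization equations
$$\mathrm da_t=A_t\,\mathrm d\mathsf W_t,\qquad\mathrm dA_t=\sum_iT_{e_i}\,\mathrm d\mathsf W_{t,i}-A_t^2\,\mathrm dt.$$
Here $\mathsf W$ is a Brownian motion, and $T_y$ is the conditional mean of $y^\top(X-a_t)\,(X-a_t)(X-a_t)^\top$.

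Let $\tau$ be the first time at which $\|A_t-I\|_{\mathrm{op}}=1/2$. Before $\tau$, apply the Cauchy–Schwarz inequality and Lemma 9(d) to the quadratic form of $T_y$. For unit vectors $y$, this gives $\|T_y\|_{\mathrm{HS}}^2\le C\sqrt L\,\|T_y\|_{\mathrm{HS}}$. Since $y^\top(\sum_iT_{e_i}^2)y=\|T_y\|_{\mathrm{HS}}^2$, we obtain $\sum_iT_{e_i}^2\preceq CL\,I$.

A continuous symmetric matrix martingale that starts at zero and has quadratic variation at most $sI$ reaches operator norm $x$ with probability at most $2ne^{-x^2/(2s)}$. The drift of $A_{t\wedge\tau}$ has norm at most $4t$. Hence $\Pr(\tau<t_0)\le1/n$ for $t_0=c/L^2$.

Put $\tilde a_t=\int_0^tA_{s\wedge\tau}\,\mathrm d\mathsf W_s$. The function $u(t,x)=\mathrm Ev(x+\frac12\sqrt{t_0-t}\,Z)$ is convex in $x$, and $A_{t\wedge\tau}^2\succeq I/4$. By Itô's formula, $u(t,\tilde a_t)$ is a submartingale. Also,
$$\mathrm E\|\tilde a_{t_0}-a_{t_0\wedge\tau}\|_2^2\le4nt_0\Pr(\tau<t_0)\le1.$$
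Jensen's inequality therefore gives
$$\tfrac12\sqrt{t_0}\,\mathrm Ev(Z)\le\mathrm Ev(\tilde a_{t_0})\le\mathrm Ev(a_{t_0\wedge\tau})+\ell\le\mathrm Ev(X)+\ell.\qquad∎$$

### Sources for results

Lemma 6 combines Warren (1968) and Haussler (1992). The concentration bound in Lemma 7 is in Meckes (2019, Ch. 5), and the density bound follows from the explicit formula for the marginals of a sphere. Lemma 8 is in Wu (2000). In Lemma 9, parts (a) and (b) are due to Brascamp and Lieb (1976), part (c) is the comparability of moments that follows from Borell (1974), and part (d) is due to Klartag (2023). Lemma 10 is from Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009).

Lemma 11 and the idea of its proof are due to Bizeul and Klartag (2025). The localization equations used there are in Lee and Vempala (2024), and the matrix martingale inequality is in Bacry, Gaïffas and Muzy (2018).

## References

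Bacry, E., Gaïffas, S. and Muzy, J.-F. (2018). Concentration inequalities for matrix martingales in continuous time. *Probab. Theory Related Fields* 170.

Banfield, J. D. and Raftery, A. E. (1993). Model-based Gaussian and non-Gaussian clustering. *Biometrics* 49.

Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cover, T. M. and Zhang, Z. (1994). On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inform. Theory* 40.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Learning multivariate log-concave distributions. *COLT*; arXiv:1605.08188.

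El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.* 100.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.

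Lee, Y. T. and Vempala, S. S. (2024). Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.* 199.

Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. *Adv. Neural Inf. Process. Syst.* 12.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

McLachlan, G. J. and Peel, D. (2000). *Finite Mixture Models*. Wiley.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nguyen, H. D., Nguyen, T., Westerhout, J. and Guo, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

Nguyen, T., Chamroukhi, F., Nguyen, H. D. and McLachlan, G. J. (2020). Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. arXiv:2008.09787.

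Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Williams, C. K. I. and Agakov, F. V. (2002). Products of Gaussians and probabilistic minor component analysis. *Neural Comput.* 14.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118.
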